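# Privately Explaining Why an Answer Is Not Obvious

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stability-based private algorithms release an answer when it is obvious, and give up when it is not. We ask what it costs to say *why* it is not. Each individual casts $k$ binary votes, and an arbitrary randomized analysis is applied to the $k$ majority outcomes. A private algorithm must either return the result of the analysis or name a vote that was close.

We show that the cost is governed by the block sensitivity $b$ of the analysis. Under $(\rho,\omega)$-truncated concentrated differential privacy (tCDP), $O(\log(b)/\sqrt{\rho})$ records suffice, plus a term that is independent of $\rho$ and only doubly logarithmic in $k$. The first term is necessary for every analysis, up to a constant factor in the error. In particular, a $Q$-query quantum algorithm has leading cost $O(\log(Q)/\sqrt{\rho})$, even if no shallow decision tree simulates it.

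**KEYWORDS**

differential privacy, stable selection, block sensitivity, query complexity

## 1 INTRODUCTION

Selecting one of $k$ options under differential privacy generally takes $\Theta(\log k)$ records [18, 21]. Bun, Dwork, Rothblum, and Steinke [6] introduced tCDP and showed that it reduces this to roughly $\log\log k$ for two selection tasks. The first is Gap-Max: their Obvious Answer Mechanism returns the winner of a contest that is not close. The second is the interior point problem. Here closeness is no excuse, since an algorithm that cannot release the median must exhibit a threshold that splits the data.

For which analyses can a private algorithm meet this second standard, by either answering or pointing to a query that splits the data?

**Problem 1 (Answer-or-Explain).** *The problem is specified by an* analysis *$A$, which assigns to every $z\in\{\pm1\}^k$ a distribution $A_z$ on a finite set $\mathcal Y$ disjoint from $[k]$. The dataset $x$ consists of an odd number $n$ of records $x_i\in\{\pm1\}^k$. Its vector of* margins *is $q(x)=\frac1n\sum_i x_i$, and its* majority string *is $z=\operatorname{sign}q(x)$. Vote $j$ is* close *if $|q_j(x)|\le 1/2$.*

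*The algorithm should output either a sample from $A_z$ or a close vote. The error of an output distribution $P$ on $\mathcal Y\cup[k]$ is*
$$\mathrm{err}_x(P)=P(\{j: j\text{ is not close}\})+\sum_{y\in\mathcal Y}\big(P(y)-A_z(y)\big)_+ .$$
*The error of an algorithm is its maximum error over all $x$.*

Thus the output can be coupled with $Y\sim A_z$ so that, except with probability $\mathrm{err}_x(P)$, it is $Y$ or a close vote. If the votes are threshold queries and $A$ is binary search, either kind of output is an interior point.

**Two parameters.** Let $d(z,z')$ be the total variation distance between $A_z$ and $A_{z'}$. Let $z^B$ be $z$ with the coordinates in $B$ flipped.

**Definition 2.** *A set $B\subseteq[k]$ is $\gamma$-sensitive at $z$ if $d(z,z^B)>\gamma$. The* block sensitivity *$\mathrm{bs}_\gamma(A)$ is the largest number of pairwise disjoint sets that are $\gamma$-sensitive at a common point.*

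*A $\gamma$-certificate at $z$ is a vector $w\in\mathbb R_{\ge0}^k$ with $w(B):=\sum_{j\in B}w(j)\ge1$ for every $B$ that is $\gamma$-sensitive at $z$. Its* weight *is $w([k])$. We write $N_\gamma(A)$ for the least weight of a single vector that is a $\gamma$-certificate at every point.*

We always have $\mathrm{bs}_\gamma(A)\le N_\gamma(A)\le k$.

### 1.1 Summary of Results

**Theorem 3 (Upper Bound).** *Let $0<\gamma\le1/400$, $\rho>0$ and $\omega>1$. For any analysis $A$, put $b=\max\{2,\mathrm{bs}_\gamma(A)\}$ and $N=\max\{3,N_\gamma(A)\}$. Problem 1 has a $(\rho,\omega)$-tCDP algorithm with error at most $400\gamma$ whenever*
$$n\ \ge\ C_\gamma\left(\frac{\log b}{\sqrt\rho}+\omega\cdot\log^2 b\cdot\log\log(N|\mathcal Y|)\right),$$
*where $C_\gamma$ depends only on $\gamma$.*

**Theorem 4 (Lower Bound).** *Let $0<\gamma<1$ and $0<\rho\le\gamma^2/800$, and let $A$ be any analysis with $\mathrm{bs}_\gamma(A)\ge1$. Every $(\rho,\omega)$-tCDP algorithm for Problem 1 with error at most $\gamma/10$ has*
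$$n\ge\frac{\gamma}{40\sqrt\rho}\left\lfloor\frac{\log \mathrm{bs}_\gamma(A)}{\log(40/\gamma)}\right\rfloor
\quad\text{and}\quad
n\ge(\omega-1)\log\frac{\log N_\gamma(A)}{\omega^2\rho+2\log(8/\gamma)} .$$

For small $\rho$ and large $b$, the sample complexity is therefore $\Theta(\log(b)/\sqrt\rho)$, up to a constant factor in the scale $\gamma$. Small $\rho$ at fixed $\omega$ is the regime of composition, since $\rho$ accumulates and $\omega$ does not degrade. For deterministic analyses the scale is immaterial.

Three limitations remain. The terms involving $\omega$ differ by a factor of $\log^2b$, even when $|\mathcal Y|$ is constant and $2\le\omega\le1/\sqrt\rho$. The algorithm is not computationally efficient. Finally, it needs the margins to be averages over records, rather than arbitrary low-sensitivity queries.

### 1.2 Techniques

The upper bound has three ingredients.

- **Certificates from block sensitivity.** In any pseudometric on the cube, block sensitivity $b$ yields certificates of weight $O(b^{10})$, with no dependence on $k$.
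- **The minimum energy mechanism.** A certificate at the majority string would be a good prior for the exponential mechanism, but it depends on the data. We instead minimize a data-dependent quadratic form over a fixed convex set built from *all* the certificates, and sample a coordinate in proportion to its energy. The result is stable in Hellinger distance.
- **From Hellinger stability to tCDP.** We convert Hellinger stability to tCDP, losing only a constant factor in the coefficient of $1/\sqrt\rho$. The conversion uses a cutoff with a doubly exponential tail, an idea taken from the sinh-normal noise of [6].

### 1.3 Relationship to Prior Work

Two generic methods apply to Problem 1. The exponential mechanism [18] searches all votes at a cost proportional to $\log k$, or to $\log N$ with the best fixed prior. If $A$ is a randomized decision tree of depth $D$, one can follow the tree until a close vote appears. With BetweenThresholds [8] or target charging [9], this costs $O(\log D)$ for fixed $(\varepsilon,\delta)$. For Boolean functions, depth and block sensitivity are polynomially related [19], so this method already gives $O(\log b)$ under approximate DP. For randomized analyses that relation fails: Section 6.1 gives an example with $b=O(1)$ and $D,N=k^{\Omega(1)}$. Special structure can also help under approximate DP, as it does for thresholds [10].

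Block sensitivity is due to Nisan [19]. Lovett and Zhang [17] study its real-valued version and fractional certificates for bounded functions. Our use of an expander and Hall's theorem in Section 3 follows Kalton and Roberts [14], who treat subadditive set functions. Our set function $B\mapsto d(z,z^B)$ is not subadditive, and Lemma 6 compensates for this. Condition (2) below is the minimax form of the quantum adversary bound [22]. Its derivation from certificates by a hybrid string is known; see [2, 3].

Conversions from stability to privacy by correlated sampling and voting appear in [7, 11, 13]. Blanc, Pires, and Pitassi [5] reach Rényi DP with doubly logarithmic overhead in the number of outputs. Voting would give a leading term of at least $\log^2(b)/\sqrt\rho$ here, which Section 5 avoids. Our lower bounds adapt standard resampling and packing arguments for selection [6, 21].

**Organization.** **Section 2** contains preliminaries. **Sections 3, 4, and 5** develop the three ingredients. **Section 6** proves Theorem 3 and gives applications. **Section 7** proves Theorem 4.

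## 2 DEFINITIONS AND BASIC PROPERTIES

Logarithms are natural. Datasets are neighbors if they differ in one record. An algorithm $M$ is $(\rho,\omega)$-tCDP [6] if the Rényi divergence satisfies $\mathrm D_\beta(M(x)\|M(x'))\le\rho\beta$ for all neighbors $x,x'$ and all $\beta\in(1,\omega)$.

We write $\mathrm h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for Hellinger distance. Recall that $\mathrm{TV}\le\mathrm h$, that $\mathrm h^2$ is jointly convex, and that postprocessing does not increase $\mathrm h$. Also, $\langle\sqrt P,\sqrt{P'}\rangle\ge1-\mathrm{TV}(P,P')$. The function $\mathrm{err}_x$ is convex and $1$-Lipschitz in total variation.

A map $P$ from multisets of $m$ records to distributions is *$\eta$-stable* if replacing one record moves it by at most $\eta$ in Hellinger distance. Given $x$ and an $m$-subset $S\subseteq[n]$, we write $P_S$ for its value on the records indexed by $S$.

**Lemma 5.** *If $P$ is $\eta$-stable and $S,S'$ are independent uniform $m$-subsets of $[n]$, then $\mathbb E\,\mathrm h(P_S,P_{S'})^2\le m\eta^2$.*

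*Proof.* Reveal the elements of $S$ one at a time, and consider the Doob martingale of $\sqrt{P_S}$. Transposing two possible values of the next element couples their completions so that the resulting sets differ in at most one element. The two conditional means are therefore within distance $\eta$, so each increment has variance at most $\eta^2/2$. The quantity to be bounded is twice the total variance. □

## 3 CERTIFICATES FROM BLOCK SENSITIVITY

In this section $b\ge\max\{1,\mathrm{bs}_\gamma(A)\}$ is an integer. We use only that $d$ is a pseudometric. The first step is to allow blocks to overlap slightly.

**Lemma 6.** *Let $\Delta=16b^2$, and suppose every coordinate lies in at most two of the sets $B_1,\dots,B_\Delta$. Then for every $z$ there is an $i$ with $d(z,z^{B_i})\le3\gamma$.*

*Proof.* For $G\subseteq[\Delta]$, let $J_G$ be the set of coordinates lying in two of the sets indexed by $G$. Disjoint index sets $G$ give disjoint sets $J_G$. Choose a uniform $G$ of size $4b$ and a uniform $i\in G$, and consider the path
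$$z,\qquad z^{J_G},\qquad z^{J_G\cup B_i},\qquad z^{B_i}.$$
We claim that each step has length greater than $\gamma$ with probability at most $1/4$. In each case we use that at most $b$ of any $4b$ disjoint sets are $\gamma$-sensitive at a given point.

For the first step, view $G$ as a random part of a random partition of $[\Delta]$ into $4b$ equal parts. For the second, condition on $G$ and note that the $4b$ sets $B_i\setminus J_G$ are disjoint. For the third, condition on $i$. The set flipped at $z^{B_i}$ is $J_G\setminus B_i=J_{G\setminus\{i\}}$. Since $4b(4b-1)\le\Delta-1$, we may view $G\setminus\{i\}$ as one of $4b$ disjoint random subsets of $[\Delta]\setminus\{i\}$.

Hence with positive probability all three steps have length at most $\gamma$. □

**Theorem 7.** *Every $z$ has a $4\gamma$-certificate of weight at most $T=2^{22}b^{10}$.*

*Proof.* Suppose not. By linear programming duality, there is a rational distribution on the $4\gamma$-sensitive sets at $z$ that covers each coordinate with probability at most $1/T$. Write it as a list $B_1,\dots,B_R$, with repetitions, where $2b$ divides $R$. Each coordinate lies in at most $R/T$ members of the list.

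Throw each *slot* $(i,t)\in[R]\times[\Delta]$ independently into one of $R/(2b)$ bins. Fix $I\subseteq[R]$ of size $s$, and expose its $\Delta s$ slots in order. If they occupy fewer than $(\Delta-2)s$ bins, then at least $2s$ of them land in a bin occupied by an earlier one. For $s\le R/T$, the probability that this happens for some $I$ of size $s$ is at most
$$\binom Rs\binom{\Delta s}{2s}\left(\frac{2b\Delta s}{R}\right)^{2s}\le\left(\frac{e^3\Delta^4b^2s}{R}\right)^s\le\left(\frac{e^3}{64}\right)^s\le3^{-s}.$$
These bounds sum to less than $1$. So we can fix a placement in which the slots of every $I$ with $|I|\le R/T$ occupy at least $(\Delta-2)|I|$ bins.

For each coordinate $j$, apply Hall's theorem to $\{i:j\in B_i\}$. It selects $\Delta-2$ slots of each such $i$, with all selected slots in distinct bins. Let $B_{i,t}\subseteq B_i$ be the set of coordinates that selected slot $(i,t)$. Slots in the same bin then have disjoint sets.

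For fixed $i$, each coordinate lies in at most two of the $\Delta$ sets $B_i\setminus B_{i,t}$. Lemma 6, applied at $z^{B_i}$, gives a $t$ with $d(z^{B_i},z^{B_{i,t}})\le3\gamma$. This $B_{i,t}$ is $\gamma$-sensitive at $z$. We obtain $R$ such slots in $R/(2b)$ bins, so some bin holds $2b$ disjoint $\gamma$-sensitive sets. This is a contradiction. □

**Corollary 8.** *There are vectors $w_z\in\mathbb R^k_{\ge0}$, one for each $z\in\{\pm1\}^k$, such that*
$$w_z([k])\le T,\qquad \sum_j\max_z w_z(j)\le T\cdot N_\gamma(A), \tag{1}$$
$$\sum_{j:\,z_j\ne z'_j}\sqrt{w_z(j)\,w_{z'}(j)}\ge1\quad\text{whenever } d(z,z')>10\gamma. \tag{2}$$

*Proof.* Let $w$ attain $N_\gamma(A)$. Take the certificates $w_z$ of Theorem 7, and set $w_z$ to zero on $X_z=\{j:w_z(j)>Tw(j)\}$. This gives (1).

Since $w(X_z)<1$, no subset of $X_z$ is $\gamma$-sensitive at any point. So if $B$ is $5\gamma$-sensitive at $z$, then $B\setminus X_z$ is $4\gamma$-sensitive at $z$. The new $w_z$ is therefore a $5\gamma$-certificate.

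Now let $d(z,z')>10\gamma$. Split the coordinates where $z$ and $z'$ differ into the set $B$ where $w_z\le w_{z'}$ and the remainder $B'$. The string $z^B=(z')^{B'}$ is at distance more than $5\gamma$ from $z$ or from $z'$. Hence $w_z(B)+w_{z'}(B')\ge1$, which implies (2). □

## 4 THE MINIMUM ENERGY MECHANISM

Let $K$ be a compact convex set of nonnegative vectors with $0\notin K$, and let $c$ be a vector of positive costs. The *energy* of $u$ is $\sum_ec_eu_e^2$. Let $u$ be its unique minimizer over $K$, and let $\Phi$ be the minimum. Define the distribution
$$\mu_c(e)=c_eu_e^2/\Phi .$$
When $K$ is a single point, this is the exponential mechanism with a fixed prior. In general the prior moves with the costs.

**Lemma 9.** *If $|\log(c_e/c'_e)|\le\theta$ for all $e$, then $\mathrm h(\mu_c,\mu_{c'})\le\theta/2$.*

*Proof.* Let $u,u'$ be the minimizers, and put $v_e=\sqrt{c_e}\,u_e$ and $v'_e=\sqrt{c'_e}\,u'_e$. First-order optimality gives $\sum_e c_eu_eu'_e\ge\|v\|^2$ and $\sum_e c'_eu_eu'_e\ge\|v'\|^2$. Adding these and using $v_ev'_e\ge0$, we get
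$$2\cosh(\theta/2)\,\langle v,v'\rangle\ge\|v\|^2+\|v'\|^2\ge2\|v\|\|v'\|.$$
Therefore $\mathrm h(\mu_c,\mu_{c'})^2\le2-2/\cosh(\theta/2)\le\theta^2/4$. □

Let $\alpha=10\gamma\le1/40$, and take $T$ and the vectors $w_z$ from Corollary 8. Set
$$\kappa=\frac{\alpha^3}{T},\qquad \ell=\log\frac{4T^2}{\alpha^4},\qquad \lambda=4\ell,\qquad \Lambda=\left\lceil\frac{2\ell}{\alpha}\right\rceil,\qquad \Gamma=\lambda+4\Lambda .$$
Our vectors have one coordinate for each pair $(j,a)\in[k]\times\{\pm1\}$ and one for each $y\in\mathcal Y$. Let $K$ be the convex hull of the vectors $\phi_z$ defined by
$$\phi_z(j,a)=\sqrt{w_z(j)}\cdot\mathbf 1[z_j=a],\qquad \phi_z(y)=\sqrt{A_z(y)} .$$

**Algorithm 10. *Minimum Energy Mechanism***

- Input: margins $q\in[-1,1]^k$.
- Choose $\tau\in\{1,\dots,\Lambda\}$ uniformly at random.
- Set $c_y=\kappa$ and $c_{(j,a)}=\exp\big(-\lambda aq_j+4\tau(-aq_j)_+\big)$.
- Sample from $\mu_c$. Output $j$ if the sample is $(j,a)$, and output $y$ if it is $y$.

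**Proposition 11.** *The output distribution $P^q$ of Algorithm 10 satisfies the following.*

*(a) $\mathrm h(P^q,P^{q'})\le\Gamma\|q-q'\|_\infty/2$.*

*(b) For every $z\in\{\pm1\}^k$, writing $H=\sum_jw_z(j)e^{-\lambda z_jq_j}$,*
$$\sum_y\big(P^q(y)-A_z(y)\big)_+\le6\alpha+\alpha H/T .$$

*(c) $P^q(\{j:|q_j|\ge1/4\})\le2\alpha$.*

*(d) $P^q(j)\le(4e^\Gamma/\kappa)\max_zw_z(j)$ for every $j\in[k]$.*

*Proof.* (a) Each $\log c_e$ is $\Gamma$-Lipschitz in $q$. Apply Lemma 9 for each $\tau$, followed by convexity and postprocessing.

(b) Fix $\tau\ge0$, and let $\Phi_\tau$ be the minimum energy. Write the minimizer as a convex combination $u=\sum_{z'}\pi_{z'}\phi_{z'}$. Let $f$ be the $\pi$-mass of $\{z':d(z,z')>\alpha\}$. Since $1/c_{(j,-z_j)}\le e^{-\lambda z_jq_j}$, condition (2) and Cauchy–Schwarz give
$$f\le\sum_j\sqrt{w_z(j)}\;u_{(j,-z_j)}\le\sqrt{H\,\Phi_\tau}.$$

*Case 1: $f>\alpha$.* Then $\Phi_\tau\ge\alpha^2/H$. Since $\sum_yu_y^2\le1$, we get $\mu_c(\mathcal Y)\le\kappa/\Phi_\tau\le\alpha H/T$.

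*Case 2: $f\le\alpha$.* Then $\sum_{z'}\pi_{z'}d(z,z')\le2\alpha$. Jensen's inequality gives $u_y^2\le\sum_{z'}\pi_{z'}A_{z'}(y)$, so $\sum_y(u_y^2-A_z(y))_+\le2\alpha$. Also $\sum_yu_y\sqrt{A_z(y)}\ge1-2\alpha$, so $\nu:=\sum_yu_y^2$ lies in $[1-4\alpha,1]$. Because $\Phi_\tau\ge\kappa\nu$, we have $\mu_c(y)\le u_y^2/\nu$. Hence
$$\sum_y(\mu_c(y)-A_z(y))_+\le(1-\nu)+2\alpha\le6\alpha .$$
Averaging over $\tau$ proves (b).

For the remaining parts, take $z$ with $z_jq_j\ge0$ for all $j$, so that $H\le T$. The two cases above show that $\Phi_\tau\ge\kappa/2$. The energy of $\phi_z$ is at most $T+\kappa$. Thus
$$\kappa/2\le\Phi_\tau\le2T\qquad\text{for all }\tau\ge0. \tag{3}$$

(c) Every $u\in K$ has $\sum_{j,a}u_{(j,a)}^2\le T$. By (3), the pairs with $aq_j\ge1/4$ have total probability at most $2Te^{-\lambda/4}/\kappa\le\alpha$.

Let $p_\tau$ be the probability, given $\tau$, of the pairs with $aq_j\le-1/4$. Replacing $\tau$ by $\tau-1$ divides their costs by at least $e$ and increases no cost. So $\Phi_{\tau-1}\le(1-p_\tau/2)\Phi_\tau$. Multiplying over $\tau$ and using (3),
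$$\sum_{\tau=1}^\Lambda p_\tau\le2\log(\Phi_\Lambda/\Phi_0)\le2\ell\le\alpha\Lambda .$$

(d) This follows from (3), $c_{(j,a)}\le e^\Gamma$, and $u_{(j,a)}^2\le\max_zw_z(j)$. □

## 5 FROM HELLINGER STABILITY TO tCDP

Hellinger stability allows an output to be possible on one dataset and impossible on its neighbor. The next theorem removes this defect.

**Theorem 12.** *Let $0<\alpha\le1/24$. Let $P$ be an $\eta$-stable map on $m$ records, with $m\eta^2\le\alpha^2$. Suppose all its values are distributions on a finite set $\mathcal O$ and are bounded pointwise by a function $U$ with $\sum_oU(o)=L$. Define $\sigma$ by $1/\sigma=1/\alpha+4\log(1+\log L)$. If*
$$n\ge\max\{64m\eta/\sqrt\rho,\ 8\omega m/\sigma\},$$
*then there is a $(\rho,\omega)$-tCDP algorithm $M$ on $n$ records with $\mathrm{TV}(M(x),\mathbb E_SP_S)\le24\alpha$ for all $x$. Here $S$ is a uniform $m$-subset of $[n]$.*

We begin with the cutoff function. Let
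$$\xi(t)=\begin{cases}1+t&t\ge0,\\ \exp(1-e^{-t})&t\le0,\end{cases}\qquad\quad \psi(a)=\sigma\,\xi\!\left(\frac{a-1/2}{\sigma}\right),\qquad g=\psi^2 .$$
The function $\psi$ is positive, increasing, and $1$-Lipschitz. It is within $\sigma$ of $\psi_0(a)=(a-1/2)_+$, and the choice of $\sigma$ gives $\psi(1/4)\le\sigma/L$.

**Lemma 13.** *If $1<\beta\le\omega$ and $|a-a'|\le\sigma/(8\omega)$, then*
$$g(a)^\beta g(a')^{1-\beta}\le\beta g(a)-(\beta-1)g(a')+16\beta(\beta-1)(a-a')^2 .$$

*Proof.* Put $r=\log(g(a)/g(a'))$. Comparing power series, using $\beta^i-\beta\le\beta(\beta-1)(i-1)\beta^{i-2}$ for $i\ge2$, gives
$$e^{\beta r}-\beta e^r+\beta-1\le\tfrac12\beta(\beta-1)\,r^2e^{\beta|r|}. \tag{4}$$
Let $t=(a'-1/2)/\sigma$ and $\zeta=\xi'(t)/\xi(t)$. The function $\log(\xi'/\xi)$ is $1$-Lipschitz, so $\xi'/\xi\le2\zeta$ within distance $1/8$ of $t$. Hence $|r|\le4\zeta|a-a'|/\sigma$ and $\beta|r|\le\zeta/2$.

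Multiply (4) by $g(a')=\sigma^2\xi(t)^2$. It remains to check that $\xi(t)^2\zeta^2e^{\zeta/2}\le2$. For $t\ge0$ we have $\xi(t)\zeta=1$ and $\zeta\le1$. For $t\le0$ we have $\xi(t)=e^{1-\zeta}$, and $\zeta^2e^{2-3\zeta/2}\le16/9$. □

*Proof of Theorem 12.* Equip $\mathcal D=\{(o,t):o\in\mathcal O,\ 0<t\le2U(o)\}$ with counting measure times Lebesgue measure. Its total measure is $2L$. For a distribution $Q$ on $\mathcal O$, define $\Psi_Q(o,t)=\min\{1,Q(o)/t\}$. The algorithm forms
$$F_x=\mathbb E_S\Psi_{P_S},$$
samples $(o,t)\in\mathcal D$ with density proportional to $g(F_x(o,t))$, and outputs $o$.

For $0\le p'<p$, splitting the integral at $t=p$ shows that
$$\int_0^\infty\big(\min\{1,p/t\}-\min\{1,p'/t\}\big)^2dt\le\frac{2(p-p')^2}{p}\le8(\sqrt p-\sqrt{p'})^2 .$$
Consequently,
$$\|\Psi_Q-\Psi_{Q'}\|_2\le\sqrt8\,\mathrm h(Q,Q'). \tag{5}$$

*Accuracy.* Since $F_x(o,t)\le\mathbb E_SP_S(o)/t$, the set $\{F_x>1/4\}$ has measure at most $4$. Thus
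$$\|\psi(F_x)-\psi_0(F_x)\|_2^2\le4\sigma^2+2L(\sigma/L)^2\le6\alpha^2 .$$
Lemma 5 and (5) give $\mathbb E_S\|F_x-\Psi_{P_S}\|_2\le\sqrt8\,\alpha$. Together these imply
$$\mathbb E_S\|\psi(F_x)-\psi_0(\Psi_{P_S})\|_2\le6\alpha. \tag{6}$$
By rescaling $t$, we have $\int\psi_0(\Psi_{P_S}(o,t))^2dt=C_0P_S(o)$ for an absolute constant $C_0\ge1/4$. So sampling in proportion to $\psi_0(\Psi_{P_S})^2$ outputs exactly $P_S$. Normalizing the two functions in (6) to unit length multiplies their distance by at most $2/\sqrt{C_0}\le4$. Hence $\mathbb E_S\mathrm{TV}(M(x),P_S)\le24\alpha$, and the accuracy claim follows by convexity.

*Privacy.* Let $x,x'$ be neighbors, and put $s=m/n$. The record on which they differ lies in $S$ with probability $s$. Therefore
$$\|F_x-F_{x'}\|_\infty\le s\le\frac{\sigma}{8\omega},\qquad \|F_x-F_{x'}\|_2\le\sqrt8\,s\eta .$$
Let $Z=\int g(F_x)$ and $Z'=\int g(F_{x'})$. By (6), $\sqrt Z\ge1/2-6\alpha\ge1/4$. Since $\psi$ is $1$-Lipschitz, $\sqrt{Z'/Z}\le1+12s\eta$. It follows that $(Z'/Z)^{\beta-1}\le e^{3\sigma\eta}\le2$ for $1<\beta\le\omega$.

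Now integrate Lemma 13, use Bernoulli's inequality in the form $\beta Z-(\beta-1)Z'\le Z^\beta (Z')^{1-\beta}$, and divide by $Z^\beta (Z')^{1-\beta}$. Discarding $t$ is postprocessing, so
$$e^{(\beta-1)\mathrm D_\beta(M(x)\|M(x'))}\le1+16\beta(\beta-1)\cdot8s^2\eta^2\cdot\frac{(Z'/Z)^{\beta-1}}{Z}\le1+\beta(\beta-1)(64s\eta)^2 .$$
As $64s\eta\le\sqrt\rho$, the divergence is at most $\rho\beta$. □

## 6 THE ALGORITHM AND ITS APPLICATIONS

*Proof of Theorem 3.* Use the parameters of Section 4, and let $m=\lceil\Gamma^2/\alpha^2\rceil$. Given $m$ records, run Algorithm 10 on their margins. By Proposition 11(a), this map is $\eta$-stable with $\eta=\Gamma/m$, and $m\eta^2\le\alpha^2$.

Fix $x$, with majority string $z$. Let $q^S$ be the margins of the subsample $S$, and let $\bar P=\mathbb E_SP_S$. We bound the two parts of $\mathrm{err}_x(\bar P)$.

*Answers.* Since $z_jq_j(x)\ge0$, Hoeffding's bound for sampling without replacement [12] gives
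$$\mathbb E\,e^{-\lambda z_jq^S_j}\le e^{\lambda^2/(2m)}\le2 .$$
Apply Proposition 11(b) to $q^S$ and $z$, and average over $S$. This gives $\sum_y(\bar P(y)-A_z(y))_+\le8\alpha$.

*Explanations.* Let $W_S=\{j:|q_j^S|\ge1/4\}$. By Chebyshev's inequality, a vote that is not close in $x$ lies in $W_S$ with probability at least $1-16/m\ge1/2$. For $S'$ independent of $S$, Lemma 5 and Proposition 11(c) now give
$$\tfrac12\bar P(\{j:j\text{ is not close}\})\le\mathbb E\,P_{S'}(W_S)\le\mathbb E\,P_S(W_S)+\alpha\le3\alpha .$$

Thus $\mathrm{err}_x(\bar P)\le14\alpha$. Theorem 12 yields a $(\rho,\omega)$-tCDP algorithm with error at most $38\alpha\le400\gamma$.

It remains to bound $n$. By (1) and Proposition 11(d), we may take $L\le4e^\Gamma TN/\kappa+|\mathcal Y|$. We have $m\eta=\Gamma=O_\gamma(\log b)$ and $m=O_\gamma(\log^2b)$. Since $b\le N$, we also have $\log L=O_\gamma(\log(N|\mathcal Y|))$. Substituting these into Theorem 12 completes the proof. □

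Under approximate DP, the standard voting conversion [7, 11] removes all dependence on $k$ and $\mathcal Y$.

**Corollary 14.** *For $0<\varepsilon\le1$ and $0<\delta\le1/2$, Problem 1 has an $(\varepsilon,\delta)$-DP algorithm with error at most $400\gamma$ using $O_\gamma(\log^2b\cdot\log(1/\delta)/\varepsilon)$ records.*

*Proof.* Choose $r$ disjoint random groups $S$ of $m$ records each. Correlated sampling [15] uses data-independent shared randomness to sample from all distributions at once, so that the samples from $P$ and $P'$ differ with probability at most $2\mathrm{TV}(P,P')$. Use it to draw one output from each $P_S$.

By Lemma 5 and Markov's inequality, with probability at least $1-8\alpha$, three quarters of these outputs equal the correlated sample from $\bar P$. Each record affects at most one output. The $(\varepsilon,\delta)$-DP Gap-Max algorithm [6, Section 5] finds the most frequent output with probability $1-\alpha$ once its lead is $O_\alpha(\log(1/\delta)/\varepsilon)$. Taking $r$ of this order gives error at most $23\alpha$. □

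### 6.1 Example Applications

**Corollary 15.** *Let $Q\ge2$ and $k\ge3$. Suppose that either*

1. *$A_z$ is the output distribution of a quantum algorithm making $Q$ queries to $z$; or*
2. *$\mathcal Y$ has two elements, and the probability of each is a polynomial in $z$ of degree at most $Q$.*

*Then Problem 1 can be solved with any constant error under $(\rho,\omega)$-tCDP with*
$$n=O\big(\log(Q)/\sqrt\rho+\omega\log^2Q\cdot\log\log(k|\mathcal Y|)\big).$$

*Proof.* In the first case, let $W_z(j)$ be the total query probability placed on $j$, so that $W_z([k])\le Q$. The hybrid argument [4] gives $d(z,z^B)\le2\sqrt{Q\,W_z(B)}$. Hence $\mathrm{bs}_\gamma(A)\le4Q^2/\gamma^2$.

In the second case we symmetrize, as in [20]. Among $b$ disjoint sensitive sets, at least $b/2$ move the probability of a fixed output in the same direction. Flip each of these independently with probability $t$. The probability of that output becomes a polynomial in $t$ of degree at most $Q$, mapping $[0,1]$ into $[0,1]$. Its derivative at $0$ has magnitude at least $\gamma b/2$. Markov's inequality for polynomials gives $b\le2Q^2/\gamma$.

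In both cases, apply Theorem 3 with $N\le k$. □

In particular, take any search problem with a $Q$-query quantum algorithm that succeeds with high probability. Within this sample bound, a classical private algorithm can either solve it on the majority string or name a close vote.

**An exponential improvement.** Let $k/2$ be a power of two, and view $z$ as the truth tables of two functions $f_1,f_2$ with values in $\{\pm1\}$. Normalize Fourier coefficients so that $\sum_s\hat f_1(s)^2=1$. Let $A$ output two independent signs, with means
$$\sqrt{2/k}\,\sum_s\hat f_1(s)f_2(s)\qquad\text{and}\qquad\sum_s\hat f_1(s)^2f_2(s).$$
These are bounded polynomials of degrees two and three, so $\mathrm{bs}_\gamma(A)=O(1/\gamma)$.

The first mean is the Forrelation of $f_1$ and $f_2$. Distinguishing magnitude at most $1/100$ from value at least $3/5$ takes $\Omega(\sqrt k/\log k)$ classical queries [1]. Every randomized decision tree that approximates $A$ to small constant error therefore has at least that depth. If $f_1$ is the character indexed by $s$, then flipping $f_2(s)$ flips the second sign. Hence $N_\gamma(A)\ge k/2$.

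Both generic methods of Section 1.3 thus cost order $\log k$. Theorem 3 gives $O(1/\sqrt\rho+\omega\log\log k)$, and Theorem 4 shows that the doubly logarithmic growth is necessary.

## 7 LOWER BOUNDS

Let $M$ be as in Theorem 4, and write $n=2h+1$. Letting $\beta\to1$ and applying Pinsker's inequality shows that neighbors satisfy
$$\mathrm{TV}(M(x),M(x'))\le\vartheta:=\sqrt{\rho/2}\le\gamma/40 .$$
We first show that $M$ must explain itself when a single record can change the answer.

**Lemma 16.** *Let $x,x'$ be neighbors whose majority strings satisfy $d(z,z')>\gamma$. Then $M(x)$ names a close vote with probability at least $\gamma/4$.*

*Proof.* Call this probability $\pi$. Then $\mathrm{TV}(M(x),A_z)\le\pi+\gamma/10$. The probability that $M(x')$ names any vote is at most $\pi+\gamma/10+\vartheta$, so $\mathrm{TV}(M(x'),A_{z'})\le\pi+\gamma/5+\vartheta$. The triangle inequality gives $\gamma<2\pi+3\gamma/10+2\vartheta$, and the claim follows. □

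*Proof of Theorem 4.* For the first bound, let $B_1,\dots,B_b$ be disjoint and $\gamma$-sensitive at $z$, where $b=\mathrm{bs}_\gamma(A)$. Put
$$p=\gamma/40,\qquad t=\lfloor p/\vartheta\rfloor\ge1,\qquad r=\lfloor\log b/\log(1/p)\rfloor .$$
We may assume $r\ge1$. Suppose, for contradiction, that $h\le tr$.

Split the first $h$ records into $r$ groups of size at most $t$. Each group selects each block independently with probability $p$, and its members hold $z$ with the selected blocks flipped. The other $h+1$ records equal $z$, so the majority string is $z$.

Since $bp^r\ge1$, with probability greater than $1/2$ some block $B_i$ is selected by every group. Changing one of the last $h+1$ records to $z^{B_i}$ then changes the majority string to $z^{B_i}$. By Lemma 16, $M$ names a close vote with overall probability at least $\gamma/8$.

On the other hand, resampling one group moves the output distribution by at most $t\vartheta\le p$ in total variation. After resampling, the output is independent of that group's original selection. So $M$ names a vote flipped by a given group with probability at most $2p$. The expected number of records that flip the named vote is therefore at most $2ph\le pn$. A close vote is flipped by at least $n/4$ records, so $M$ names one with probability at most $4p=\gamma/10$. This is a contradiction.

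Hence $n>2tr\ge pr/\vartheta$, which gives the first bound.

For the second bound we use group privacy [6, Proposition 10]. For any two datasets $x,x_0$ of size $n$, any event $E$, and any $\delta\in(0,1)$, it gives
$$\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x_0)\in E]+\delta,\qquad \varepsilon=e^{n/(\omega-1)}\big(\omega^2\rho+\log(1/\delta)\big).$$
Fix $x_0$ and take $\delta=\gamma/8$. Suppose $B$ is $\gamma$-sensitive at some $z$, and let $x$ consist of $h+1$ copies of $z$ and $h$ copies of $z^B$. Every close vote of $x$ lies in $B$, so Lemma 16 gives $\Pr[M(x)\in B]\ge\gamma/4$. Thus $\Pr[M(x_0)\in B]\ge e^{-\varepsilon}\gamma/8$.

It follows that $w(j)=(8/\gamma)e^\varepsilon\Pr[M(x_0)=j]$ is a $\gamma$-certificate at every point. Therefore
$$\log N_\gamma(A)\le\log(8/\gamma)+\varepsilon\le e^{n/(\omega-1)}\big(\omega^2\rho+2\log(8/\gamma)\big),$$
which rearranges to the second bound. □
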